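# A Coding Theorem for Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction (CP) guarantees coverage under every data distribution, but its sets are useful only when they are small. Zecchin, Park, Simeone and Hellström bounded the expected size of inductive CP through the score distribution and the information complexity of the base predictor, up to a term that is exponentially small in the calibration sample size. We determine the best that any distribution-free method can do with these resources. Given $n$ examples and $e^{nR}$ candidate models, one of which has score distribution $F$ on a finite alphabet, the minimax expected size converges to a single-letter expression. The probability of exceeding a prescribed size has an exponent of sphere-packing form, which is attained at every rate $R$. In classification, single-label predictions are possible up to the capacity of a binary symmetric channel with erasures, whatever the number of classes. In regression with bounded noise, at miscoverage level $\alpha$, sets need to grow by a factor of at most $(\alpha/R)e^{R/\alpha-1}$, at rates where calibrating any single model can fill a constant fraction of the label space. Finally, one predictor attains the best exponent for every fixed distribution, while inductive CP can miss it by an arbitrarily large factor.

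## I. Introduction

*Context and motivation*: CP turns the scores of a model into sets that contain the true label with probability at least $1-\alpha$ [2]. Zecchin et al. [1] asked how the expected size of these sets, their *inefficiency*, depends on generalization. Their bound has two parts. The first is governed by a quantile of the training scores, shifted by a generalization correction of order $\sqrt R$, where $R$ is the information per example that the learner extracts from the data. The second decays exponentially in the number $n_{\rm cal}$ of calibration examples.

This is an achievability result for one procedure, and it is vacuous once the correction exceeds $\alpha$. Rates of constant order are, however, typical of PAC-Bayes certificates for neural networks [3]. It is therefore natural to ask for the smallest inefficiency that any distribution-free method can guarantee at rate $R$, and for the largest exponent. These are the analogues of the capacity and the reliability function of a channel. This paper finds both.

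*Related work*: The expected size of inductive CP is computed in [4], and [5], [6] give further generalization bounds for it. The methods of [7]–[9] select among many candidate predictors, with size guarantees that are informative when the complexity of the class is small compared with $n$. Optimal predictors for a known prior or distribution are derived in [10], [11], minimax rates under regularity conditions in [12], [13], and optimal data splits in [14]. Entropy bounds on set size appear in [15], and exponents in the number of test points in [16]. We are not aware of an earlier exact characterization in terms of the rate.

The closest result in method is Vovk's solution of the adversarial game of prediction with expert advice [17]. Our direct parts use his aggregating algorithm, the random-order conversion of [18], and stable selection as in [19]. Our converses use soft covering [20], [21] and the change of measure behind the sphere-packing bound [22].

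*Main contributions and organization*: Theorem 1 gives the minimax inefficiency and the exponent for every score with finitely many levels. Theorem 2 is a finite-sample size bound that holds for every data set and needs no calibration split. Theorem 3 evaluates the limit in the variables of [1] and identifies the optimal training loss. Theorem 4 gives the best exponent for each fixed distribution. Section II sets up the problem, Section III states these results, Section IV works out two examples, and Section V concludes. The proofs are in the Appendix.

## II. Problem Definition

All spaces are standard Borel, logarithms are natural, and $\alpha\in(0,1)$. For a finite measure $\nu$, we write $|\nu|$ for its mass, $\bar\nu=\nu/|\nu|$, and $\nu(a)=\int a\,d\nu$. The minimum of two measures is denoted by $\wedge$, and the binary KL divergence by $d_{\rm KL}$.

### A. Reliable Set Predictors

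A data set $\mathcal D$ of $n$ examples and a test example $(X,Y)\in\mathcal X\times\mathcal Y$ are drawn i.i.d. from an unknown distribution $P$. Label sets are measured by a probability measure $\mu$ on $\mathcal Y$, such as normalized counting or Lebesgue measure. We identify a possibly randomized set predictor $\Gamma$ with the probabilities $g_{\mathcal D}(x,y)$ that it includes each label. Its size is

$$|\Gamma|=\int g_{\mathcal D}(X,y)\,\mu(dy).\tag{1}$$

For a deterministic predictor this is the usual size. For finite $\mathcal Y$, inclusion probabilities that sum to at most an integer $L$ can be realized, by systematic sampling, with a set that never has more than $L$ labels.

The predictor is *reliable* if

$$\mathbb E[g_{\mathcal D}(X,Y)]\ge1-\alpha\quad\text{for every }P.\tag{2}$$

Our converses apply to all reliable predictors, including inductive and full CP. The predictors that we construct satisfy (2) for all exchangeable data.

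### B. Models, Scores and Rates

A model is a map $f_\theta:\mathcal X\to\mathcal U$. A non-conformity score is a map $s:\mathcal U\times\mathcal Y\to\mathcal S$, with $\mathcal S\subset\mathbb R$ compact. Given a prior $\pi$ on the models, a posterior $Q$ has *rate* and *training score distribution*

$$R_Q=\frac{{\rm KL}(Q\|\pi)}n,\qquad \hat F_Q=\frac1n\sum_{i=1}^n\mathbb E_{\theta\sim Q}\big[\delta_{s(f_\theta(X_i),Y_i)}\big].\tag{3}$$

A single model among $M$, under the uniform prior, has rate $(\log M)/n$.

Fix the score. For $R>0$ and a distribution $F$ on $\mathcal S$, define

$$\Lambda_n(R,F)=\sup_{f}\inf_\Gamma\sup_P\mathbb E|\Gamma|,\qquad \Pi_n(R,F,v)=\sup_f\inf_\Gamma\sup_P\Pr[|\Gamma|>v].\tag{4}$$

Here $f$ ranges over all feature spaces and lists of at most $e^{nR}$ models, and $\Gamma$ over reliable predictors. The inner supremum is over distributions under which at least one listed model has score distribution $F$.

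### C. Oracles and Test Channels

For a fixed $g:\mathcal X\times\mathcal Y\to[0,1]$, let $\Lambda_P(g)=\mathbb E[\mu(g(X,\cdot))]$ and $\varepsilon_P(g)=1-P(g)$. An oracle that knows $P$ achieves

$$\begin{aligned}\Lambda^{\rm or}(P)&=\inf\{\Lambda_P(g):\varepsilon_P(g)\le\alpha\},\\ \varepsilon^{\rm or}(P,v)&=\inf\{\varepsilon_P(g):\mu(g(x,\cdot))\le v\text{ for all }x\}.\end{aligned}\tag{5}$$

Lagrange duality gives

$$\Lambda^{\rm or}(P)=\max_{0\le t\le1/\alpha}\big\{\mathbb E\,|\mu\wedge tP_{Y|X}|-t\alpha\big\}.\tag{6}$$

Under $P$, every reliable predictor satisfies

$$\mathbb E|\Gamma|\ge\Lambda^{\rm or}(P),\qquad \Pr[|\Gamma|>v]\ge\varepsilon^{\rm or}(P,v)-\alpha.\tag{7}$$

For the first inequality, average $g_{\mathcal D}$ over $\mathcal D$. For the second, first set $g_{\mathcal D}(x,\cdot)$ to zero wherever its size exceeds $v$.

A *test channel* is a joint law of $(W,U,Y)$, where $W$ takes finitely many values, $U\in\mathcal U$ and $Y\in\mathcal Y$. Let $\mathcal T(R,F)$ be the set of test channels with

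$$s(U,Y)\sim F,\qquad I(U;Y|W)\le R.\tag{8}$$

## III. Inefficiency and Rate

### A. Main Result

Define the *inefficiency–rate function* and the *reliability function* by

$$\Lambda(R,F)=\sup_{\mathcal T(R,F)}\Lambda^{\rm or}(P_{WY}),\tag{9}$$

$$E(R,F,v)=\inf\Big\{{\rm KL}(F'\|F):\ \sup_{\mathcal T(R,F')}\varepsilon^{\rm or}(P_{WY},v)>\alpha\Big\}.\tag{10}$$

Empty suprema are zero and empty infima are infinite. The function $E$ is non-decreasing in $v$, and $v^-$ denotes a limit from the left.

**Theorem 1.** *Suppose that $s$ takes finitely many values, that $F$ is a distribution on these values, and that $R>0$.*

*(a) $\lim_{n}\Lambda_n(R,F)=\Lambda(R,F)$.*

*(b) For $0<v<1$,*

$$E(R,F,v^-)\le\liminf_n\frac{-\log\Pi_n(R,F,v)}n\le\limsup_n\frac{-\log\Pi_n(R,F,v)}n\le E(R,F,v).\tag{11}$$

*If some channel in $\mathcal T(R,F)$ has $\varepsilon^{\rm or}(P_{WY},v)>\alpha$, then $\liminf_n\Pi_n(R,F,v)>0$.*

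*In each part, the direct half is attained by predictors that depend on neither $F$ nor $v$.*

The two ends of (11) agree for all but countably many $v$.

### B. A Finite-Sample Bound and a Closed Form

From now on, the score may take infinitely many values. Consider a temperature $T>0$ and a bounded loss $a:\mathcal S\to[0,\infty)$. For a distribution $\rho$ on $\mathcal U$, put

$$m_\rho(y)=-T\log\int e^{-a(s(u,y))/T}\rho(du),\qquad V(T,a)=\sup_\rho\mu\big((1-m_\rho)_+\big).\tag{12}$$

**Theorem 2.** *Fix a prior $\pi$ and a finite set $\Omega$ of pairs $(T,a)$ with $a\le A$. There is a reliable predictor such that, for every data set, test feature, posterior $Q$ and $(T,a)\in\Omega$,*

$$|\Gamma|\le V(T,a)+\Big(\frac{\hat F_Q(a)+TR_Q+A/n}\alpha-1\Big)_++2\sqrt{\frac{A\log|\Omega|}{\alpha n}}.\tag{13}$$

The predictor is a randomized form of full CP. It scores a candidate example by its Shapley value for the free energy of a Gibbs posterior. Since (13) holds for all $Q$ at once, it applies to the output of any learning algorithm.

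Following [1], [4], say that the score has *size profile* $\gamma$ if $s(u,Y)\sim\gamma$ for every $u$ when $Y\sim\mu$. This holds for the 0-1 loss, for residuals on a circle, and for the rank of a label in a predicted ordering. Define

$$\Lambda_\gamma(R,F)=\sup\Big\{|\nu|\Big(1-\frac\alpha{|G|}\Big)_+:\ G\le F,\ \nu\le\gamma,\ |G|\,{\rm KL}(\bar G\|\bar\nu)\le R\Big\},\tag{14}$$

where $G$ and $\nu$ are nonzero measures on $\mathcal S$.

To describe the optimizers, suppose that $F$ has density $\varphi$ with respect to $\gamma$. Choose $0<\lambda_-<\lambda_+$, let $\tilde\varphi$ be $\varphi$ clipped to $[\lambda_-,\lambda_+]$, and set

$$\begin{gathered}G=\min\{\varphi,\lambda_+\}\,\gamma,\qquad \nu=\min\{1,\varphi/\lambda_-\}\,\gamma,\qquad \lambda=|G|/|\nu|,\\ \frac1T=\log\frac{\lambda_+}\lambda+1-\frac{\lambda_-}\lambda,\qquad a=T\log\frac{\lambda_+}{\tilde\varphi},\qquad \ell=\log\frac{\lambda_+}{\lambda_-}.\end{gathered}\tag{15}$$

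The two clipping levels parametrize the rate and the miscoverage level through

$$R=G\big(\log(\tilde\varphi/\lambda)\big),\qquad \alpha=T|G|\log(\lambda_+/\lambda).\tag{16}$$

**Theorem 3.** *Suppose that the score has size profile $\gamma$.*

*(a) $\Lambda(R,F)\le\Lambda_\gamma(R,F)$. For every $\gamma$, there is a score $s_\gamma$ on $\mathcal Y=[0,1]$ with this profile for which equality holds for all $R$ and $F$.*

*(b) If (16) holds with $R>0$, then the pair $(G,\nu)$ in (15) attains (14). If also $n\ge3$ and $\ell\ge\delta_n:=\sqrt{(\log n)/n}$, then*

$$\Lambda_n(R+2\ell\delta_n,F)\le\Lambda_\gamma(R,F)+3(1+\ell)\delta_n/\alpha.\tag{17}$$

*For the score $s_\gamma$, the left side is also at least $\Lambda_\gamma(R,F)-2/\sqrt n$.*

### C. The Exponent for a Fixed Distribution

The next result involves no model class and no worst case. Let

$$E(P,v)=\inf\{{\rm KL}(P'\|P):\varepsilon^{\rm or}(P',v)>\alpha\}.\tag{18}$$

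For a sequence of predictors, write $e_n=-\frac1n\log\Pr[|\Gamma|>v]$, where the probability is under $P$ and $0<v<1$.

**Theorem 4.** *(a) Every sequence of reliable predictors, even one designed for $P$, has $\limsup e_n\le E(P,v)$.*

*(b) One sequence of reliable predictors has $\liminf e_n\ge E(P,v^-)$ for all $P$ and $v$.*

*(c) Suppose that $p=\varepsilon^{\rm or}(P,v)$ lies in $(0,\alpha)$. Inductive CP, with any score determined by the training data, has $\limsup e_n\le d_{\rm KL}(\alpha\|p)\limsup(n_{\rm cal}/n)$.*

Parts (a) and (b) parallel Hoeffding's theorem on universal hypothesis testing [23].

### D. Discussion

In (9), $W$ describes what can be learned about a label without identifying the good model. If the model carries fewer than $R$ further nats about the label, then it can be hidden among $e^{nR}$ candidates. A reliable predictor must then behave as if only $W$ were available. Theorem 1 says that this is the only obstruction. It also says that, on the exponential scale, oversized sets are caused only by atypical scores of the good model. In contrast to channel coding, there is no range of low rates in which the sphere-packing exponent fails to be attained.

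The function (14) is never worse than a corrected quantile. If $p=F((r,\infty))<\alpha$, then

$$d_{\rm KL}(p\|\alpha)\ge R\quad\Longrightarrow\quad\Lambda_\gamma(R,F)\le\gamma((-\infty,r]).\tag{19}$$

Indeed, with $b=|G|$, a larger value would force $\bar G((r,\infty))\le p/b<\alpha/b<\bar\nu((r,\infty))$. This would give $b\,{\rm KL}(\bar G\|\bar\nu)>b\,d_{\rm KL}(p/b\|\alpha/b)\ge d_{\rm KL}(p\|\alpha)$, by data processing and joint convexity. By Pinsker's inequality, the condition in (19) holds when $p\le\alpha-\sqrt{R/2}$, which is a correction of the kind used in [1].

The results also bear on two design questions raised in [1].

- *Allocation of data.* A vanishing fraction of held-out data suffices for the optimal inefficiency, provided that models are aggregated. The optimal exponent is attained by using all the data in both roles.
- *Training criterion.* The loss that attains (14) is the negative log-likelihood of the score, clipped on both sides as in Huber's robust test [24].

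Our constructions need a prior that is available to the predictor. They do not cover the distribution-dependent prior used in [1, App. A].

## IV. Examples

### A. Multi-class Classification

*1) Evaluating the limits:* Consider $K\ge2$ classes, uniform $\mu$, the 0-1 score, and $\alpha<1/2$. Suppose that one of the models has error probability $p\in(0,\alpha)$. The target is a single label, so $v=1/K$. Let $h_2$ be the binary entropy. For $0<R<2\alpha\log2$, define $d\in(0,1/2)$ by $h_2(d)=\log2-R/(2\alpha)$. We claim that

$$\lim_n\frac{-\log\Pi_n}n=d_{\rm KL}(2\alpha d\,\|\,p)\qquad\text{if }p<2\alpha d.\tag{20}$$

For the direct part, take $1/T=2\log(2-2d)$, $a(0)=0$ and $a(1)=T\log(1/\beta)$, where $\beta=d/(1-d)$. Suppose that $j\ge1$ labels have $m_\rho<1$. Concavity of the logarithm gives

$$\sum_y(1-m_\rho(y))_+\le j\big[1+T\log\big(1-(1-\tfrac1j)(1-\beta)\big)\big]\le1.$$

The last step is immediate for $j=1$. For $j\ge2$, it holds because $x\mapsto-T\log(1-x(1-\beta))$ is convex and fixes both $0$ and $1/2$. Thus $V(T,a)\le1/K$. This is the classical tuning for binary prediction with experts [17], [25].

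Substitution gives $2\alpha d\,a(1)+TR=\alpha$. By Theorem 2 with $|\Omega|=1$, the size exceeds $1/K$ only if the good model has training error above $2\alpha d-1/n$. When this threshold exceeds $p$, that event has probability at most $\exp(-n\,d_{\rm KL}(2\alpha d-1/n\,\|\,p))$.

For the converse, let $W=1$ with probability $b>2\alpha$. In that case, let $Y$ be uniform on two labels, and obtain $U$ by flipping $Y$ with probability $d'$. Otherwise, let $U=Y$ be a fixed label. This channel has oracle miscoverage $b/2>\alpha$, error probability $bd'$, and information $b(\log2-h_2(d'))$. Keep the information equal to $R$ and let $b\downarrow2\alpha$. Theorem 1(b) then yields (20).

The same channel, with $d'=p/b$, shows that $\Pi_n$ does not vanish at rates above

$$C=2\alpha\Big(\log2-h_2\Big(\frac p{2\alpha}\Big)\Big).\tag{21}$$

At rates below $C$, (20) is positive. Hence single labels require $(1+o(1))(\log M)/C$ examples, for every $K$. The number $C$ is the capacity of a channel that erases with probability $1-2\alpha$ and otherwise flips with probability $p/(2\alpha)$. For $\alpha=0.1$ and $p=0.05$, about $38\log M$ examples are needed. The correction in [1, App. A] asks for more than $4000\log M$.

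*2) Comparison with inductive CP:* Fix an integer $1\le L<K$ and $0<p<\alpha<1/(L+1)$. Suppose that, with probability $(L+1)p$, the feature leaves $L+1$ equally likely labels, and that it otherwise determines the label. Then $\varepsilon^{\rm or}(P,L/K)=p$.

Under any $P'\ll P$, the best list of $L$ labels errs on at most a fraction $1/(L+1)$ of the ambiguous examples. Equality holds if their labels remain uniform. Therefore

$$E(P,L/K)=d_{\rm KL}\big((L+1)\alpha\,\|\,(L+1)p\big)\ge(L+1)\,d_{\rm KL}(\alpha\|p).$$

This is also the left limit in $v$, since scaling $g$ by $1-\delta$ changes its miscoverage by at most $\delta$. By Theorem 4, inductive CP loses a factor of at least $L+1$ in the exponent. It does so even if it is given the true conditional distribution and calibrates on all the data.

### B. Regression with Bounded Noise

*1) Evaluating the limits:* Let $\mathcal Y=\mathcal U$ be a circle of length one. Suppose that one model always predicts to within $v_0/2$, where $v_0<1/2$. Use the score $\mathbb 1\{{\rm dist}(u,y)>v_0/2\}$, so that $F=\delta_0$ and $\gamma(\{0\})=v_0$.

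With $b=|G|$, the constraints in (14) reduce to $|\nu|\le\min\{1,v_0e^{R/b}\}$. If $R\ge\alpha/(1-\alpha)$ and $v_0e^{R/\alpha-1}\le1$, the optimum is at $1/b=1/\alpha-1/R$, and

$$\Lambda_\gamma(R,F)=v_0\,\frac\alpha R\,e^{R/\alpha-1}.\tag{22}$$

This inefficiency is achievable. By Theorem 3, it is the exact minimax value when models may propose sets of size $v_0$ with arbitrary shapes.

The exponential growth is necessary for arcs as well. Suppose that $j=e^{R/\alpha-1}$ is an integer. On a fraction $b$ of the features, let $U$ be the center of one of $j$ disjoint arcs, chosen uniformly, and let $Y$ be uniform on that arc. On the remaining features, let $U=Y$ be fixed. Then $I(U;Y|W)=b\log j=R$, and

$$\Lambda(R,F)\ge jv_0(b-\alpha)\ge\alpha\Lambda_\gamma(R,F).$$

*2) Comparison with inductive CP:* With a residual score, inductive CP returns an arc centered at a model's output, and the length of the arc does not depend on the test feature. Let $2\alpha\log2<R\le\log2$. Use the preceding channel with two antipodal arcs and $b<R/\log2$.

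Under the distribution $P_0$ of Lemma 3 below, such an arc has miscoverage at least $b/2$ if it is shorter than $1-v_0$. Reliability allows these short arcs with probability at most $2\alpha/b$. By Lemma 3, the limiting worst-case inefficiency is therefore at least

$$(1-v_0)\Big(1-\frac{2\alpha\log2}R\Big),$$

for every data split and every training algorithm that outputs models from the class. At $\alpha=0.1$ and $R=0.3$, this exceeds $0.53(1-v_0)$, whereas (22) is below $2.5\,v_0$.

## V. Conclusion

We have determined the minimax inefficiency of distribution-free prediction at a given rate, together with the exponent of the probability of an oversized set. Training one model and then calibrating it can be suboptimal by an unbounded factor in both respects. The limits at positive rates are worst cases over classes of a given cardinality, and structured classes may allow smaller sets. Exact limits for such classes, and computationally efficient predictors that attain them, remain to be found.

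## Appendix

### A. Proof of Theorem 2

A *budget of width $v$* is a measurable function $B$ on finite multisets of examples, with $B(\emptyset)=0$, whose increments satisfy

$$0\le B(S+z)-B(S)\le A,\qquad \int\big(1-B(S+(x,y))+B(S)\big)_+\,\mu(dy)\le v$$

for all $S$, $z$ and $x$.

**Lemma 1.** *Given finitely many budgets $B_\omega$ of widths $v_\omega$, $\omega\in\Omega$, there is a reliable predictor with*

$$|\Gamma|\le\min_\omega c_\omega(\mathcal D)+2\sqrt{\frac{A\log|\Omega|}{\alpha N}},\qquad c_\omega(S)=v_\omega+\Big(\frac{B_\omega(S)+A}{\alpha N}-1\Big)_+,$$

*where $N=n+1$.*

*Proof.* For $z=(x,y)$, order $\mathcal D^+=\mathcal D+z$ uniformly at random, and let $S$ consist of the examples preceding $z$. The Shapley value of $z$ is

$$\phi_\omega(z|\mathcal D)=\mathbb E_S[B_\omega(S+z)-B_\omega(S)].$$

By telescoping, the Shapley values of the $N$ members of $\mathcal D^+$ sum to $B_\omega(\mathcal D^+)$. The law of $S$ does not depend on $y$, so Jensen's inequality gives $\int(1-\phi_\omega)_+d\mu\le v_\omega$.

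For $\eta>0$, define probability weights $w_\omega(S)\propto e^{-\eta c_\omega(S)}$, and put $\kappa_\omega(S)=\min\{1,\alpha N/B_\omega(S)\}$. The predictor is

$$g_{\mathcal D}(z)=\sum_\omega w_\omega(\mathcal D^+)\,h_\omega(z),\qquad h_\omega(z)=1-\kappa_\omega(\mathcal D^+)\min\{1,\phi_\omega(z|\mathcal D)\}.$$

In any multiset of $N$ examples, let each example in turn be the test example. The $N$ exclusion probabilities sum to at most $\sum_\omega w_\omega\kappa_\omega B_\omega\le\alpha N$. Exchangeability now gives (2).

For the size, we have $h_\omega\le(1-\phi_\omega)_++1-\kappa_\omega(\mathcal D^+)$ and $B_\omega(\mathcal D^+)\le B_\omega(\mathcal D)+A$. Hence $\int h_\omega\,d\mu\le c_\omega(\mathcal D)$.

Put $\zeta=A/(\alpha N)$. Since $0\le c_\omega(\mathcal D^+)-c_\omega(\mathcal D)\le\zeta$, we have $w_\omega(\mathcal D^+)\ge e^{-\eta\zeta}w_\omega(\mathcal D)$. The two weight vectors are thus within $\eta\zeta$ in total variation. As $0\le h_\omega\le1$,

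$$|\Gamma|\le\sum_\omega w_\omega(\mathcal D)c_\omega(\mathcal D)+\eta\zeta\le\min_\omega c_\omega(\mathcal D)+\frac{\log|\Omega|}\eta+\eta\zeta.$$

Take $\eta=\sqrt{\log|\Omega|/\zeta}$. If $|\Omega|=1$, the weights are constant and both error terms are absent. ∎

For $\omega=(T,a)$, use the free energy

$$B_\omega(S)=-T\log\int\exp\Big(-\frac1T\sum_{(x,y)\in S}a(s(f_\theta(x),y))\Big)\pi(d\theta).\tag{23}$$

Its increment at $(x,y)$ equals $m_\rho(y)\in[0,A]$, where $\rho$ is the law of $f_\theta(x)$ under the Gibbs posterior given $S$. It is therefore a budget of width $V(T,a)$. The Donsker–Varadhan inequality gives $B_\omega(\mathcal D)\le n(\hat F_Q(a)+TR_Q)$ for every $Q$. Lemma 1 now implies (13). ∎

### B. Duality and Soft Covering

Call a test channel *deterministic* if $(U,Y)$ is a function of $W$. If the score has finitely many values, every distribution on them arises from a deterministic channel, which has zero information. Test channels can be mixed by recording the mixture component in $W$. The score law, the information, and every expectation of a function of $P_{Y|W}$ are linear under this operation.

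**Lemma 2.** *Adopt the hypotheses of Theorem 1. For distributions $q$ on $\mathcal Y$, let $\mathsf H(q)=\inf_g\int L(g,y)\,q(dy)$, where $g$ ranges over any fixed set and $0\le L\le L_{\max}$. Put*

$$\mathsf H^*(R,F)=\sup_{\mathcal T(R,F)}\mathbb E[\mathsf H(P_{Y|W})].$$

*For every $\delta>0$, there is a rational pair $(T,a)$ such that $F(a)+TR\le\mathsf H^*(R,F)+\delta$ and*

$$\mathsf H(q)\le q(m_\rho)\quad\text{for all }q\text{ and }\rho.\tag{24}$$

*Proof.* Let $\mathcal S_0$ be the support of $F$. On rates $R'\ge0$ and distributions $F'$ on $\mathcal S_0$, the function $\mathsf H^*$ is bounded, concave, and non-decreasing in $R'$. The point $(R,F)$ is in the relative interior of this domain. A supporting hyperplane therefore gives $T\ge0$ and $a:\mathcal S_0\to\mathbb R$ with

$$\mathsf H^*(R',F')\le TR'+F'(a),$$

and with equality at $(R,F)$. Taking $R'=0$ and point masses for $F'$ shows that $a\ge0$. Increase $T$ slightly to a positive rational, and temporarily put $a=\infty$ outside $\mathcal S_0$.

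Suppose that $q(m_\rho)<\infty$. Let $W$ be constant and $Y\sim q$. Given $Y=y$, draw $U$ from the law proportional to $e^{-a(s(u,y))/T}\rho(du)$. The scores of this channel lie in $\mathcal S_0$, so

$$\mathsf H(q)\le\mathbb E[a(s(U,Y))]+T\,I(U;Y)\le\mathbb E\big[a(s(U,Y))+T\,{\rm KL}(P_{U|Y}\|\rho)\big]=q(m_\rho).$$

For arbitrary $q$, apply this to $q$ conditioned on $\{m_\rho\le L_{\max}\}$, and bound the loss by $L_{\max}$ elsewhere. This gives $\mathsf H(q)\le q(\min\{m_\rho,L_{\max}\})$.

Now replace the infinite values of $a$ by a number $A$. The new function $m'_\rho$ satisfies $e^{-m'_\rho/T}\le e^{-m_\rho/T}+e^{-A/T}$. For large $A$, we thus have $m'_\rho\ge\min\{m_\rho,L_{\max}\}-\delta/2$, uniformly in $\rho$ and $y$. Add $\delta/2$ to $a$, and round its values up to nearby rationals. ∎

Given a test channel with finite information, let the feature be $X=(W,U_1,\dots,U_M)$, where the $U_j$ are conditionally i.i.d. with law $P_{U|W}$. The models are $f_j(X)=U_j$. Define $P_0$ by drawing $Y$ from $P_{Y|W}$, and $P_j$ by drawing it from $P_{Y|W,U=U_j}$.

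All these distributions have the same feature marginal. Under $P_j$, model $j$ has the score law of the test channel. Under $P_0$, the label is independent of $X$ given $W$, so the oracle values (5) are those of $P_{WY}$. The next lemma is the soft covering bound [20], [21] in this setting.

**Lemma 3.** *Let $\imath_n$ be the sum of $n$ independent copies of the conditional information density of the test channel. For every $\tau$,*

$${\rm TV}\Big(\frac1M\sum_{j=1}^MP_j^{\otimes n},\,P_0^{\otimes n}\Big)\le\Pr[\imath_n>\tau]+\frac12\sqrt{e^\tau/M}.$$

*In particular, this distance tends to zero if $M=\lfloor e^{nR}\rfloor$ and $I(U;Y|W)<R$.*

*Proof.* Under $P_0^{\otimes n}$, and given all the pairs $(W_i,Y_i)$, the ratios $L_j=dP_j^{\otimes n}/dP_0^{\otimes n}$ are i.i.d. with mean one. The average of the terms $L_j\mathbb 1\{L_j\le e^\tau\}$ has conditional variance at most $e^\tau/M$. Each remaining term $L_j\mathbb 1\{L_j>e^\tau\}$ has expectation $\Pr[\imath_n>\tau]$. Hence

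$$\mathbb E\Big|\frac1M\sum_jL_j-1\Big|\le\sqrt{e^\tau/M}+2\Pr[\imath_n>\tau].$$

For the last claim, take $\tau=nR'$ with $I(U;Y|W)<R'<R$, and use the law of large numbers. ∎

We also use the standard change of measure. If $c>0$ and ${\rm KL}(P'\|P)<\infty$, then any events $\mathcal A_n$ satisfy

$$P'^{\otimes(n+1)}(\mathcal A_n)\ge c\quad\Longrightarrow\quad P^{\otimes(n+1)}(\mathcal A_n)\ge e^{-n{\rm KL}(P'\|P)-o(n)}.\tag{25}$$

To see this, intersect $\mathcal A_n$ with the event that the average log-likelihood ratio is close to its mean. The $o(n)$ term depends only on $c$ and on the law of $\log(dP'/dP)$ under $P'$.

### C. Proof of Theorem 1

*Converse for (a).* Take a channel in $\mathcal T(R,F)$. Mix it, with weight $\delta$, with a deterministic channel of score law $F$. The information becomes strictly smaller than $R$, and by (6) the oracle inefficiency falls by at most $\delta$. Apply (7) under $P_0$. By Lemma 3, the same lower bound holds, up to $o(1)$, under some $P_j$. Let $\delta\to0$ and take the supremum over channels.

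*Converse for (b).* Take $F'$ with ${\rm KL}(F'\|F)<\infty$, and a channel in $\mathcal T(R,F')$ with oracle miscoverage above $\alpha$. Mix in a deterministic channel of score law $F$ with a small weight. The oracle miscoverage stays above $\alpha$, and the information becomes strictly smaller than $R$. The new score law $F''$ has the same support as $F$ and satisfies ${\rm KL}(F''\|F)\le{\rm KL}(F'\|F)$.

By (7) and Lemma 3, there is a constant $c>0$ such that, for large $n$, every reliable predictor has $\Pr[|\Gamma|>v]\ge c$ under some $P_j$. When $F'=F$, this proves that $\liminf\Pi_n>0$.

In general, define $P$ by

$$\frac{dP}{dP_j}(x,y)=\frac{dF}{dF''}\big(s(f_j(x),y)\big).$$

Under $P$, model $j$ has score law $F$, and ${\rm KL}(P_j\|P)={\rm KL}(F''\|F)$. The law of the log-likelihood ratio depends only on $F''$ and $F$. Thus (25) gives the right inequality in (11).

*Direct part of (b).* Use Theorem 2 with the uniform prior. Let $\Omega$ consist of the first $k_n$ rational pairs in a fixed enumeration, where $k_n\to\infty$ so slowly that $A(1+\log k_n)=o(n)$.

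Fix $0<v'<v$ and $0<E'<E(R,F,v')$. The set $\mathcal K=\{F':{\rm KL}(F'\|F)\le E'\}$ is compact. Apply Lemma 2 with

$$\mathsf H(q)=\inf\{1-q(g):0\le g\le1,\ \mu(g)\le v'\}.$$

By (10), $\mathsf H^*(R,F')\le\alpha$ on $\mathcal K$. Each $F'\in\mathcal K$ therefore has a rational pair satisfying (24) and $F'(a)+TR<\alpha+\alpha(v-v')/2$.

This pair has $V(T,a)\le v'$. Indeed, suppose that $\mathcal A=\{m_\rho<1\}$ has positive measure, and take $q=\mu(\cdot|\mathcal A)$ in (24). We obtain $1-v'/\mu(\mathcal A)\le q(m_\rho)$, which rearranges to $\mu((1-m_\rho)_+)\le v'$.

By compactness, finitely many pairs serve all of $\mathcal K$. Take $Q$ in (13) to be the point mass on the good model. For large $n$, we then have $|\Gamma|\le v$ whenever $\hat F_Q\in\mathcal K$. By the method of types [22], the complementary event has probability at most $(n+1)^ke^{-nE'}$, where $k$ is the number of score values. Let $E'\uparrow E(R,F,v')$ and then $v'\uparrow v$.

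*Direct part of (a).* For $t>0$, apply Lemma 2 to the loss $L(g,y)=\mu(g)+t(1-g(y))$, with $0\le g\le1$. Then $\mathsf H(q)=|\mu\wedge tq|$, and (6) gives $\mathsf H^*(R,F)\le\Lambda(R,F)+t\alpha$. Call a rational triple $(t,T,a)$ *admissible* if it satisfies (24) for this loss.

*Step 1: one prediction.* For an admissible triple and any $\rho$, we construct $g_\rho$ with

$$\mu(g_\rho)+t(1-g_\rho(y))\le m_\rho(y)\quad\text{for all }y.\tag{26}$$

Write $m=m_\rho$ and $m_0=\inf m$, and let

$$c=\sup\{c'\le m_0:\mu(m<t+c')\le t\}.$$

There is a function $h$ between the indicators of $\{m<t+c\}$ and $\{m\le t+c\}$ with $\mu(h)\le t$, and with equality if $c<m_0$. Apply (24) to

$$q=h\mu/t+(1-\mu(h)/t)\,\delta_{y_0},$$

and let $m(y_0)\to m_0$. Since $\mathsf H(q)\ge\mu(h)$, we obtain $\mu(h)\le\mu(hm)/t+(1-\mu(h)/t)c$. Equivalently,

$$\mu\big((1-(m-c)/t)_+\big)\le c.$$

Let $c_\rho$ be the least number satisfying this last inequality. Then $0\le c_\rho\le m_0$, so $g_\rho=(1-(m-c_\rho)/t)_+$ takes values in $[0,1]$ and satisfies (26).

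*Step 2: training.* Hold out two blocks of $n_2=\lceil\sqrt n\rceil$ examples, and process the other $n_1$ examples in order. At step $i$, define $g_i(x,\cdot)=g_\rho$, where $\rho$ is the law of $f_\theta(x)$ under the Gibbs posterior on the preceding examples, with uniform prior. By (26) and telescoping, the total loss is at most the free energy (23). This is at most the total $a$-loss of the good model plus $TnR$.

The losses are bounded. Apply Azuma's inequality to the losses of the $g_i$, and Hoeffding's inequality to those of the good model. The average $\bar g=n_1^{-1}\sum_ig_i$ then satisfies

$$\Lambda_P(\bar g)+t\,\varepsilon_P(\bar g)\le F(a)+TR+o(1)$$

with probability tending to one, uniformly over model lists and admissible $P$ in (4). Compute $\bar g$ for the first $\lceil\log n\rceil$ admissible triples in a fixed enumeration.

*Step 3: selection.* Fix $\delta>0$ and a finite rational $\delta$-net of positive points in $[0,1/\alpha]$. For each point of the net, choose a triple by Lemma 2. With probability tending to one, for every $t\in[0,1/\alpha]$, one of the computed predictors then satisfies

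$$\Lambda_P(\bar g)+t(\varepsilon_P(\bar g)-\alpha)\le\Lambda(R,F)+3\delta.$$

By the minimax theorem, some convex combination $g$ of the computed predictors has

$$J(g):=\Lambda_P(g)+(\varepsilon_P(g)-\alpha)_+/\alpha\le\Lambda(R,F)+3\delta.$$

Choose $\hat g$ by minimizing the empirical version of $J$ over this convex hull, using the first held-out block. The estimation errors of $\Lambda_P$ and $\varepsilon_P$ are largest at vertices, of which there are at most $\lceil\log n\rceil$. These errors therefore vanish uniformly in probability, and $\mathbb E[J(\hat g)]\le\Lambda(R,F)+3\delta+o(1)$.

*Step 4: calibration.* Let $H$ be the sum of $1-\hat g$ over the second held-out block. Output $1-\kappa(1-\hat g)$, where

$$\kappa=\min\{1,\alpha(n_2+1)/(H+1)\}.$$

If $H^+$ is the same sum with the test example included, then $H^+\le H+1$. The exclusion probability is thus at most $\alpha(n_2+1)(1-\hat g(X,Y))/H^+$, with $0/0=0$. Its expectation is at most $\alpha$ by exchangeability.

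The added size is at most $1-\kappa$. Given $\hat g$, its expectation is at most $(\varepsilon_P(\hat g)-\alpha)_+/\alpha+o(1)$. Hence $\mathbb E|\Gamma|\le\Lambda(R,F)+3\delta+o(1)$. The predictor does not depend on $\delta$, so we may let $\delta\to0$. ∎

### D. Proof of Theorem 3

*Upper bound in (a).* Fix a channel in $\mathcal T(R,F)$ and $t>0$. Let $\chi(w,y)\in[0,1]$ be the density of $(\mu/t)\wedge P_{Y|W=w}$ with respect to $P_{Y|W=w}$. Draw $U'$ from $P_{U|W}$, conditionally independently of $Y$. Define

$$G(\cdot)=\mathbb E\big[\chi(W,Y)\mathbb 1\{s(U,Y)\in\cdot\}\big],\qquad \nu(\cdot)=t\,\mathbb E\big[\chi(W,Y)\mathbb 1\{s(U',Y)\in\cdot\}\big].$$

Then $G\le F$, the size profile gives $\nu\le\gamma$, and $|\nu|=t|G|=\mathbb E|\mu\wedge tP_{Y|W}|$. If these masses vanish, this value of $t$ contributes nothing to (6). Otherwise, data processing and joint convexity give

$$|G|\,{\rm KL}(\bar G\|\bar\nu)\le\mathbb E\big[\chi(W,Y)\,{\rm KL}(P_{U|W,Y}\|P_{U|W})\big]\le R.$$

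Moreover, $|\nu|(1-\alpha/|G|)=\mathbb E|\mu\wedge tP_{Y|W}|-t\alpha$. Taking the supremum over $t$ and over channels, and using (6), proves the bound.

*Equality in (a).* Let $\mu$ be Lebesgue measure on $[0,1]$. A model output is a triple $u=(\nu,\xi,\sigma)$, where $0\ne\nu\le\gamma$, $\xi\in[0,1)$ and $\sigma\in\mathcal S$. Write $q_\nu$ for the quantile function of $\bar\nu$, and define

$$s_\gamma(u,y)=\begin{cases}q_\nu\big((y/|\nu|+\xi)\bmod1\big),&y<|\nu|,\\ q_{\gamma-\nu}\big((y-|\nu|)/(1-|\nu|)\big),&|\nu|\le y<1,\\ \sigma,&y=1.\end{cases}$$

This score has profile $\gamma$. Given a feasible pair $(G,\nu)$, let $W$ be constant. Draw $\xi$ uniformly and, independently, draw $\sigma$ from the normalization of $F-G$ (arbitrarily if $G=F$). With probability $1-|G|$, set $Y=1$. Otherwise, draw $Y$ with density

$$\frac1{|\nu|}\,\frac{d\bar G}{d\bar\nu}\big(s_\gamma(U,y)\big)\quad\text{on }[0,|\nu|).$$

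The score law is $F$. Averaging over $\xi$ shows that $Y$ has mass $1-|G|$ at the point $1$, and that the rest of its mass is uniform on $[0,|\nu|)$. Hence

$$I(U;Y)=|G|\,{\rm KL}(\bar G\|\bar\nu),\qquad \Lambda^{\rm or}(P_Y)=|\nu|(1-\alpha/|G|)_+.$$

*Part (b).* In (15), we have $dG/d\nu=\tilde\varphi$. Thus $\lambda\in[\lambda_-,\lambda_+]$ and $|G|\,{\rm KL}(\bar G\|\bar\nu)=R$, so the pair is feasible. For $x\ge\lambda_-$, the tangent to the logarithm at $\lambda$ gives

$$\big(1+T\log(x/\lambda_+)\big)_+\le T(x-\lambda_-)/\lambda.$$

Apply this with $x=\int\tilde\varphi(s(u,y))\rho(du)$ and integrate over $y$. Since $\gamma(\tilde\varphi-\lambda_-)=|G|-\lambda_-|\nu|$, we obtain

$$V(T,a)\le T|\nu|(1-\lambda_-/\lambda)=|\nu|(1-\alpha/|G|).$$

The loss $a$ vanishes wherever $F$ and $G$ differ. Therefore

$$F(a)=G(a)=T|G|\log(\lambda_+/\lambda)-TR=\alpha-TR.$$

The function $x\mapsto x+1-e^{x-\ell}$ increases on $[0,\ell]$, and equals $1/T$ at $x=\log(\lambda_+/\lambda)$. Hence $1/T\ge1-e^{-\ell}$, and $a\le T\ell\le1+\ell$.

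Theorem 2 with this single pair now gives, for every $R'\ge R$,

$$\Lambda_n(R',F)\le|\nu|\Big(1-\frac\alpha{|G|}\Big)+\frac{T(R'-R)}\alpha+\frac{1+\ell}\alpha\Big(\frac1n+\frac1{4\sqrt n}\Big).\tag{27}$$

For the score $s_\gamma$, take any feasible pair in (14) and scale its first measure by $1-\delta$, so that the rate constraint is strict. The channel from (a), Lemma 3 and (7) show, as $\delta\to0$, that $\liminf_n\Lambda_n(R,F)\ge\Lambda_\gamma(R,F)$. Comparison with (27) proves that the pair in (15) is optimal. Taking $R'=R+2\ell\delta_n$ in (27) then gives (17).

Finally, the channel built from (15) has an information density with mean $R$ and range of length at most $\ell$. Take $\tau=n(R+\ell\delta_n/2)$ and $M=\lfloor e^{n(R+2\ell\delta_n)}\rfloor$ in Lemma 3. The first term there is at most $n^{-1/2}$ by Hoeffding's inequality. The second is at most $n^{-1/2}$ because $n\ell\delta_n\ge\log n$. Together with (7), this proves the lower bound. ∎

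### E. Proof of Theorem 4

*Part (a).* Apply (7) under any $P'$ that is feasible in (18), and then apply (25).

*Part (b).* Let $\mathcal H$ be the set of rational-valued simple functions from $\mathcal X\times\mathcal Y$ to $[0,1]$ over a countable generating algebra. For $h\in\mathcal H$ and rational $r>0$, put

$$h_r(x,y)=h(x,y)\,\mathbb 1\{\mu(h(x,\cdot))\le r\}.$$

Then $B(S)=\sum_{z\in S}(1-h_r(z))$ is a budget of width $r$, with $A=1$. Apply Lemma 1 to the first $n$ of these budgets in a fixed enumeration.

Fix $v'<r<v$ with $r$ rational, and $0<E'<E(P,v')$. Put $\mathcal K=\{P':{\rm KL}(P'\|P)\le E'\}$ and $\bar P=P+P_X\otimes\mu$. Let $\mathcal G$ be the set of $g\in L^\infty(\bar P)$ with $0\le g\le1$ and $\mu(g(x,\cdot))\le v'$ for $P_X$-almost every $x$.

The set $\mathcal G$ is convex and weak-* compact, and $\mathcal K$ is convex. The payoff $P'(g)$ is affine in each argument and weak-* continuous in $g$. Under these conditions, the minimax theorem [26] permits exchanging the maximum over $\mathcal G$ with the infimum over $\mathcal K$. By (18), there is thus a $g^*\in\mathcal G$ with $P'(g^*)\ge1-\alpha$ for all $P'\in\mathcal K$.

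Approximate $g^*$ in $L^1(\bar P)$ by functions $h\in\mathcal H$. Since $r>v'$, the $P_X$-probability of $\{\mu(h(x,\cdot))>r\}$ tends to zero, so $h_r\to g^*$ in $L^1(P)$. The densities in $\mathcal K$ are uniformly integrable. Hence, with $\delta=\alpha(v-r)/2$, some $h_r$ satisfies $P'(h_r)\ge1-\alpha-\delta$ throughout $\mathcal K$.

Let $\mathcal A$ be the event that the empirical mean of $h_r$ on $\mathcal D$ is below $1-\alpha-\delta$. If $\mathcal A$ has positive probability, let $P'$ be the one-coordinate marginal of $P^{\otimes n}(\cdot|\mathcal A)$. Then $P'(h_r)<1-\alpha-\delta$, so $P'\notin\mathcal K$. Superadditivity of the divergence from a product measure gives

$$-\log\Pr[\mathcal A]\ge n\,{\rm KL}(P'\|P)>nE'.$$

Outside $\mathcal A$, Lemma 1 gives $|\Gamma|\le r+\delta/\alpha+o(1)$, which is below $v$ for large $n$. Let $E'\uparrow E(P,v')$ and then $v'\uparrow v$.

*Part (c).* Condition on the training data, and fix $0<\delta<p$. Let $\mathcal J$ be the set of thresholds in $(-\infty,\infty]$ at which the sublevel set of the score has size greater than $v$ with $P_X$-probability above $\delta$. This set is an upper half-line containing $\infty$.

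Every threshold outside $\mathcal J$ has coverage at most $1-p+\delta$, by the definition of $p$. By monotone convergence, a calibration score therefore lies in $\mathcal J$ with probability at least $p-\delta$.

The CP threshold lies in $\mathcal J$ whenever at least $\lfloor\alpha(n_{\rm cal}+1)\rfloor$ calibration scores do. The standard lower bound on binomial tails gives

$$\Pr[|\Gamma|>v]\ge\delta\exp\big(-n_{\rm cal}\,d_{\rm KL}(\alpha\|p-\delta)-O(\log n)\big).$$

Let $n\to\infty$ and then $\delta\to0$. ∎
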